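\documentclass[10pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem*{theorem}{Theorem}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\hbt}{\hat{\bm{\theta}}}
\newcommand{\bz}{\bm{\zeta}}
\newcommand{\sm}[1]{\overline{\bm{#1}}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A short proof of the error formula for fits to ensemble averaged data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subsection*{Abstract}
When a function is fitted to an average over $M$ trajectories, the errors of
the fitted parameters depend on the correlations along each trajectory.
Fogelmark, Lomholt, Irb\"ack and Ambj\"ornsson gave a formula for the parameter
covariance, to lowest order in $1/M$, for general fit functions and weight
matrices. Their derivation uses a Gaussian approximation and drops the remainder
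of an implicit Taylor expansion. The usual rigorous treatment first proves a
limit law and then upgrades it by uniform integrability. We give a direct proof.
The squared error of the linear approximation is bounded, sample by sample, with
the help of the function $\cos x-1+x^2/2$, whose average is found in two lines.
No central limit theorem, uniform integrability or implicit function theorem is
used. For fixed weights the data need only have finite variance, and the fit
function need not match the true mean. The same proof covers weights estimated
from the data when the fit function does match.

\section*{Introduction}

Diffusion constants, relaxation rates and scaling exponents are commonly
obtained by a weighted least squares (WLS) fit to a time-dependent ensemble
average. The same trajectories contribute at every sampling time, so the data
points are correlated. Fogelmark et al.~\cite{fogelmark} showed that error bars
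which ignore this can be far too small. Their main result, equation~(4)
of~\cite{fogelmark}, is a formula for the covariance of the fitted parameters
that accounts for the correlations. They call the resulting method WLS-ICE (WLS
including correlation in error estimation).

Formulas of this ``sandwich'' form have a long history. In lattice field theory
they are obtained by linear error propagation~\cite{gottlieb,bruno}, which is
also the route taken in~\cite{fogelmark}. In statistics they give the covariance
of the Gaussian limit law of minimum distance and related
estimators~\cite{hansen,newey,vaart}. The claim of~\cite{fogelmark}, however, is
about the second moments of the fitted parameters themselves. Neither a
linearization nor a limit law determines these. An event of probability $1/M$,
on which the fit is off by an amount of order one, is invisible in the limit law
and yet changes the leading term of the covariance. Such events are usually
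controlled through uniform integrability~\cite{billingsley} or through bounds on
higher moments~\cite{cramer,oehlert,negri}.

In this article we control them with one pointwise inequality, and so obtain the
covariance without passing through a limit law. The inequality combines two old
devices. Bounding a remainder by a small term plus a large multiple of a test
function is the idea behind Korovkin's theorem~\cite{korovkin}. Our test
function, $\cos x-1+x^2/2$, occurs in Feller's proof that the Lindeberg
condition is necessary~\cite{feller}. The linearization that precedes the
inequality is the standard one for estimating equations~\cite{vaart}, shortened
by the fact that the normal equations are linear in the data. Our contribution
is the proof assembled from these parts.

As in the derivation in~\cite{fogelmark}, the number of sampling times is fixed
while $M$ grows. The bias calculations and jackknife corrections of that paper
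are separate results and are not treated here.

\section*{Methods}

We first recall the formula and then state precisely what it asserts. The
complete proof is Section~\ref{sec:proof} of the Supplementary Methods.

\subsection*{The WLS-ICE formula}

Trajectory $m$ supplies a vector $\bm y^{(m)}\in\mathbb R^N$, the values of an
observable at $N$ sampling times. Its exact mean and covariance matrix are
$\bm y^*$ and $\bm Q^*$. The corresponding sample quantities are
\begin{equation}
 \sm y=\frac1M\sum_{m=1}^M\bm y^{(m)},\qquad
 \sm Q=\frac1{M-1}\sum_{m=1}^M(\bm y^{(m)}-\sm y)(\bm y^{(m)}-\sm y)^T .
\end{equation}
Let $\bm f:\Theta\to\mathbb R^N$ be a fit function on a parameter set
$\Theta\subset\mathbb R^K$, and let $\bm R$ be a symmetric positive definite
weight matrix. The estimate $\hbt$ is any measurably chosen minimizer of
\begin{equation}
 \chi^2(\bt)=(\bm f(\bt)-\sm y)^T\bm R\,(\bm f(\bt)-\sm y).
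\end{equation}
For samples where the weights are undefined or no minimizer exists, $\hbt$ takes
a fixed default value. With $\bt^*$ the exact parameter value and $\av{\cdots}$
the expectation, the quantity sought is
\begin{equation}
 \bm\Delta=\av{(\hbt-\bt^*)(\hbt-\bt^*)^T}.
\end{equation}
Write $J_{ia}=\partial f_i/\partial\theta_a$, and let $\hat{\bm f}$ and
$\hat{\bm J}$ be the values of $\bm f$ and $\bm J$ at $\hbt$. The estimator
of~\cite{fogelmark} is
\begin{subequations}\label{eq:ice}
\begin{gather}
 \hat{\bm\Delta}=\frac{\hat{\bm\phi}}{M},\qquad
 \hat{\bm\phi}=4\,\hat{\bm h}^{-1}\hat{\bm J}^T\bm R\,\sm Q\,\bm R\,
 \hat{\bm J}\,\hat{\bm h}^{-1},\\
 \hat h_{ab}=2\sum_{i,j}
 \frac{\partial^2f_i}{\partial\theta_a\partial\theta_b}(\hbt)\,
 R_{ij}(\hat f_j-\overline y_j)+2(\hat{\bm J}^T\bm R\hat{\bm J})_{ab}.
\end{gather}
\end{subequations}
Neither $\hbt$ nor $\hat{\bm\phi}$ changes if $\bm R$ is multiplied by a
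positive number.

\subsection*{Assumptions and statement}

Regularity conditions are left implicit in~\cite{fogelmark}, so we list ours. To
treat fixed and estimated weights together, let $\bm z^{(m)}$ be a vector
consisting of $\bm y^{(m)}$ and of any further observables of trajectory $m$ on
which the weights depend. Its sample mean is $\sm z$ and its exact mean is
$\bm z^*$. For fixed weights, simply $\bm z=\bm y$.

\begin{description}
\item[1. Data.] The $\bm z^{(m)}$ are independent and identically distributed,
with finite second moments.
\item[2. Weights.] The matrix $\bm R=\bm R(\sm z)$ is defined near $\bm z^*$ and
continuous at $\bm z^*$, and $\bm R^*=\bm R(\bm z^*)$ is positive definite.
\item[3. Fit function.] The noise-free cost function
$\chi_*^2(\bt)=(\bm f(\bt)-\bm y^*)^T\bm R^*(\bm f(\bt)-\bm y^*)$ singles out an
interior point $\bt^*$ of $\Theta$, in the sense that
\begin{equation}\label{eq:sep}
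 \inf_{|\bt-\bt^*|\ge\delta}\chi_*^2(\bt)>\chi_*^2(\bt^*)
 \qquad\text{for every }\delta>0 .
\end{equation}
Near $\bt^*$ the function $\bm f$ is twice continuously differentiable, and the
Hessian $\bm h^*$ of $\chi_*^2$ at $\bt^*$ is invertible.
\end{description}
For compact $\Theta$ and continuous $\bm f$, condition~\eqref{eq:sep} just says
that the minimizer is unique. Nothing is assumed about stationarity or about the
correlations within a trajectory, and $\bm Q^*$ may be singular. With
$\bm J^*=\bm J(\bt^*)$, put
\begin{equation}
 \bm A=2\,{\bm h^*}^{-1}{\bm J^*}^T\bm R^*,\qquad
 \bm\phi^*=\bm A\bm Q^*\bm A^T .
\end{equation}
Thus $\bm\phi^*$ is $\hat{\bm\phi}$ with every estimated quantity replaced by
its exact value.

\begin{theorem}
Assume 1--3, and suppose that either $\bm R$ is fixed or $\bm f(\bt^*)=\bm y^*$.
Write $\bm u=\hbt-\bt^*$ and let $M\to\infty$.
\begin{enumerate}
\item[(a)] $\hat{\bm\phi}\to\bm\phi^*$ almost surely.
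\item[(b)] If $|\hbt|\le C(1+|\sm z|)$ for a constant $C$ independent of $M$,
then
\begin{equation}\label{eq:main}
 \bm\Delta=\frac{\bm\phi^*}{M}+o\Big(\frac1M\Big).
\end{equation}
\item[(c)] With no growth condition at all, for every $b>0$,
\begin{equation}\label{eq:trunc}
 \av{\bm u\bm u^T\,1_{|\bm u|\le b}}=\frac{\bm\phi^*}{M}+o\Big(\frac1M\Big),
 \qquad \Pr(|\bm u|>b)=o\Big(\frac1M\Big).
\end{equation}
Hence \eqref{eq:main} holds if and only if
$\av{|\bm u|^2\,1_{|\bm u|>b}}=o(1/M)$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) say that equation~\eqref{eq:ice} gives $\bm\Delta$ to lowest
order in $1/M$. The growth condition holds whenever $\Theta$ is bounded. For
fixed weights it also holds whenever $|\bt|\le C'(1+|\bm f(\bt)|)$ on $\Theta$,
by eq.~\eqref{eq:basic} below with $\lambda=1$. This includes all linear fit
functions of full rank.

The derivation in~\cite{fogelmark} holds $\bm R$ fixed and averages over a
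Gaussian density for $\sm y$. That setting is the special case of fixed weights
and Gaussian $\bm y^{(m)}$. The applications in~\cite{fogelmark} use the sample
weights $R_{ij}=M\delta_{ij}/\overline Q_{ii}$, or $\bm R=M\sm Q^{-1}$ for the
correlated chi-square method. For these, let $\bm z$ consist of the $y_i$ and
the products $y_iy_j$. Since $\overline Q_{ij}$ is proportional to
$\overline{y_iy_j}-\overline y_i\overline y_j$, both matrices satisfy
assumption~2 after rescaling, provided that all $Q^*_{ii}>0$ or, respectively,
that $\bm Q^*$ is invertible. Assumption~1 then asks for finite fourth moments
of $\bm y$.

\section*{Results}

We first apply the theorem to the prototype systems of~\cite{fogelmark}, with
diagonal sample weights and sampling times $0<T_1<\dots<T_N$. For the squared
displacement of one-dimensional Brownian motion, $f_i=\theta T_i$ and
$\Theta=\mathbb R$. The estimate is a weighted average of the numbers
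$\overline y_i/T_i$, so the growth condition holds. Here
$Q^*_{ij}=2\theta^{*2}\min(T_i,T_j)^2$ and $A_i=1/(NT_i)$, and for $T_i=iT_1$ we
get
\begin{equation}
 M\Delta\to\frac{2\theta^{*2}}{N^2}\sum_{i,j}\frac{\min(i,j)}{\max(i,j)}
 =\theta^{*2}\Big(1+\frac1N\Big).
\end{equation}
This agrees with the observation in~\cite{fogelmark} that adding sampling times
does not drive the error to zero.

For fractional Brownian motion $f_i=\theta_1T_i^{\theta_2}$, with $N\ge2$, and
for the critically damped oscillator
$f_i=x_0(1+\theta_1T_i)\exp(-\theta_1T_i)$, with $x_0\ne0$. Both functions
match the true mean, and for $\theta_1>0$ both are injective with Jacobian of
full rank. Equation~\eqref{eq:main} therefore holds for any compact parameter
set in this region that has $\bt^*$ in its interior.

We next show that the two side conditions of the theorem cannot be omitted. For
the growth condition, take $N=K=1$, $R=1$ and $f(\theta)=1/\theta$ on
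$\theta\neq0$, with Gaussian data of mean and variance one. Assumptions 1--3
hold and $\phi^*=1$. But $\hat\theta=1/\overline y$, and $\overline y$ has
positive density at zero, so $\Delta=\infty$ for every $M$. Part (c) is the form
in which the formula survives.

Now suppose that the weights are estimated and that the fit function misses the
true mean. Fit a constant to two independent Gaussian observables with means
$\pm\mu$ and unit variances, using diagonal sample weights. Then $\theta^*=0$,
$\phi^*=1/2$ and $\hat\theta=w\overline y_1+(1-w)\overline y_2$, where
$w=\overline Q_{22}/(\overline Q_{11}+\overline Q_{22})$. The weight $w$ is
independent of $\sm y$ and has a beta distribution with both parameters equal to
$(M-1)/2$. Its mean is $1/2$ and its variance is $1/(4M)$, whence
\begin{equation}
 M\Delta=\frac12+\mu^2+\frac1{2M}.
\end{equation}
So equation~\eqref{eq:ice} fails for $\mu\ne0$. This effect of estimated weights
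is known from the work of Hall and Inoue~\cite{hall}. Strictly speaking it
concerns the fourth system of~\cite{fogelmark}, the continuous time random walk,
for which the fitted power law is exact only at long times. The correction is
given at the end of Section~\ref{sec:proof}.

\section*{Discussion, conclusion and outlook}

The WLS-ICE formula follows from two facts. Near the exact mean, the fitted
parameters are linear in the data up to a small relative error. Away from it,
anything of quadratic growth is dominated by a test function whose average is
$o(1/M)$. The approximate normality of the sample mean plays no role.

In the proof of equation~\eqref{eq:main}, independence is used only to evaluate
the two averages in eq.~\eqref{eq:avg}. An extension to dependent trajectories,
such as those produced by a Markov chain, would thus need bounds on these two
averages together with an estimator for the covariance of $\sm y$.

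\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{\Large Supplementary Methods}

\section{Proof of the theorem}\label{sec:proof}

Put $\bm e=\sm y-\bm y^*$ and $\bz=\sm z-\bm z^*$, so that $|\bm e|\le|\bz|$.
For fixed weights the two vectors coincide.

\subsection{Parameter estimation}

This subsection is deterministic. Limits and order symbols refer to $\bz\to0$,
and they are uniform in $M$ and in the choice of minimizer.

Let $\|\bm v\|^2=\bm v^T\bm R^*\bm v$. By assumption~2,
$\lambda^{-1}\bm R^*\le\bm R\le\lambda\bm R^*$ with $\lambda\to1$. If
$\chi^2(\bt)\le\chi^2(\bt^*)$, then
$\|\bm f(\bt)-\sm y\|\le\lambda\|\bm f(\bt^*)-\sm y\|$, and so
\begin{equation}\label{eq:basic}
 \|\bm f(\bt)-\bm y^*\|\le\lambda\|\bm f(\bt^*)-\bm y^*\|+(1+\lambda)\|\bm e\| .
\end{equation}
By~\eqref{eq:sep}, all such $\bt$ lie in a closed ball that shrinks to $\bt^*$.
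Hence a minimizer exists for small $\bz$, we have $\bm u\to0$, and the normal
equations $\hat{\bm J}^T\bm R(\hat{\bm f}-\bm y^*-\bm e)=0$ hold. We write them
as
\begin{equation}\label{eq:normal}
 2\hat{\bm J}^T\bm R\,\bm e
 =\nabla\chi_*^2(\hbt)+2\hat{\bm J}^T(\bm R-\bm R^*)(\hat{\bm f}-\bm y^*).
\end{equation}
The left side is $\bm h^*\bm A\bm e+o(|\bm e|)$. The gradient vanishes at
$\bt^*$, so the first term on the right is $\bm h^*\bm u+o(|\bm u|)$. The last
term is zero if $\bm R$ is fixed. If instead $\bm f(\bt^*)=\bm y^*$, it is
$o(|\bm u|)$, because then $\hat{\bm f}-\bm y^*=O(|\bm u|)$. Thus
$\bm u-\bm A\bm e=o(|\bm u|+|\bm e|)$. This forces $\bm u=O(|\bm e|)$, and
therefore
\begin{equation}\label{eq:lin}
 \bm r:=\bm u-\bm A\bm e=o(|\bz|).
\end{equation}

\subsection{Error estimation}

\emph{Part (a).} By the law of large numbers, $\bz\to0$ and $\sm Q\to\bm Q^*$
almost surely. Then $\hbt\to\bt^*$ and $\bm R\to\bm R^*$, so
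$\hat{\bm h}\to\bm h^*$ and $\hat{\bm\phi}\to\bm\phi^*$ by continuity.

\medskip\noindent
\emph{Part (b).} Define the test function
\begin{equation}
 \psi(\bz)=\sum_k\big(\cos\zeta_k-1+\tfrac12\zeta_k^2\big).
\end{equation}
It is positive for $\bz\ne0$, since $1-\cos x=2\sin^2(x/2)<x^2/2$ for $x\ne0$.
It is also continuous, and asymptotic to $|\bz|^2/2$ at infinity. So
$(1+|\bz|^2)/\psi(\bz)$ is bounded outside any ball about the origin. Fix
$\varepsilon>0$. Inside a small ball, eq.~\eqref{eq:lin} gives
$|\bm r|^2\le\varepsilon|\bz|^2$. Outside it, the growth condition bounds
$|\bm r|^2$ by a multiple of $1+|\bz|^2$. Hence, for every sample of every size,
\begin{equation}\label{eq:key}
 \boxed{\;|\bm r|^2\le\varepsilon|\bz|^2+C_\varepsilon\,\psi(\bz).\;}
\end{equation}

It remains to average this inequality. Let $s_k^2$ be the variance of $z_k$, and
let $c_k(t)=\av{\exp[\mathrm it(z_k-z_k^*)]}$. Since
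$|\exp(\mathrm ix)-1-\mathrm ix|\le x^2/2$, dominated convergence gives
$c_k(t)=1-s_k^2t^2/2+o(t^2)$ as $t\to0$. By independence,
$\av{\zeta_k^2}=s_k^2/M$ and
\[
 \av{\exp(\mathrm i\zeta_k)}=c_k(1/M)^M
 =\Big(1-\frac{s_k^2+o(1)}{2M^2}\Big)^{M}
 =1-\frac{s_k^2}{2M}+o\Big(\frac1M\Big).
\]
On taking real parts, the terms of order $1/M$ in $\av\psi$ cancel:
\begin{equation}\label{eq:avg}
 M\av{|\bz|^2}=\sum_ks_k^2,\qquad M\av{\psi(\bz)}\to0 .
\end{equation}
As $\varepsilon$ is arbitrary, eq.~\eqref{eq:key} yields $M\av{|\bm r|^2}\to0$.
Now $\bm u=\bm A\bm e+\bm r$, and $M\av{(\bm A\bm e)(\bm A\bm e)^T}=\bm\phi^*$
exactly. By the Cauchy--Schwarz inequality,
\[
 |M\Delta_{ab}-\phi^*_{ab}|
 \le2\sqrt{M\av{|\bm r|^2}\operatorname{tr}\bm\phi^*}+M\av{|\bm r|^2}\to0 .
\]

\medskip\noindent
\emph{Part (c).} The vector $\bm u\,1_{|\bm u|\le b}$ is bounded and equals
$\bm u$ for small $\bz$, so the proof of (b) applies to it. The indicator
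$1_{|\bm u|>b}$ vanishes for small $\bz$, so it is at most a multiple of
$\psi(\bz)$. This proves~\eqref{eq:trunc}. The rest of $\bm\Delta$ is the
positive semidefinite matrix $\av{\bm u\bm u^T1_{|\bm u|>b}}$, which is $o(1/M)$
exactly when its trace is. \qed

\medskip
We add two remarks. From eq.~\eqref{eq:normal} on, we used only that $\hbt$
solves the normal equations and tends to $\bt^*$ as $\bz\to0$. The conclusions
therefore hold for any such branch of solutions, for instance a local minimum.

Second, suppose that the weights are estimated, that $\bm f(\bt^*)\ne\bm y^*$,
and that $\bm R$ has a derivative $D\bm R$ at $\bm z^*$. The last term of
eq.~\eqref{eq:normal} then contributes at first order, and
$\bm u=\bm B\bz+o(|\bz|)$ with
\[
 \bm B\bz=\bm A\bm e-2\,{\bm h^*}^{-1}{\bm J^*}^T\,D\bm R[\bz]\,
 (\bm f(\bt^*)-\bm y^*).
\]
With $\bm r=\bm u-\bm B\bz$ the proofs of (b) and (c) are unchanged, and
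$\bm\phi^*$ is replaced by $\bm B\operatorname{Cov}(\bm z)\bm B^T$.

\section{Review of previous derivations}

\subsection{Error propagation}

Section~A.2 of the supplement to~\cite{fogelmark}, following~\cite{gottlieb},
replaces the law of $\sm y$ by a Gaussian, expands $\hbt$ as a function of
$\sm y$, and finds the derivative by implicit differentiation. This identifies
the matrix $\bm A$. The differentiability of $\hbt$, which comes from the
implicit function theorem, is taken for granted, and neither the Taylor
remainder nor the error of the Gaussian replacement is estimated. In the proof
above, eq.~\eqref{eq:normal} differentiates only explicit functions, and
eq.~\eqref{eq:key} bounds the remainder under the true law.

\subsection{Limit laws and moments}

The shortest complete proof of equation~\eqref{eq:main} that we know from
standard results also starts from a linearization such as eq.~\eqref{eq:lin},
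see~\cite{newey,vaart}. It then calls on four theorems:
\begin{enumerate}
\item the multivariate central limit theorem, for $\sqrt M\bz$;
\item Slutsky's lemma, to transfer the limit law to $\sqrt M\bm u$;
\item the theorem that nonnegative variables which converge in law, together
with their means, are uniformly integrable, applied to $M|\bz|^2$;
\item the converse theorem, which gives convergence of the means of
$M\bm u\bm u^T$ once these are dominated by a multiple of $M|\bz|^2$.
\end{enumerate}
For the last two, see Section~3 of~\cite{billingsley}.
Equations~\eqref{eq:key} and~\eqref{eq:avg} replace all four. The only thing we
keep is the expansion of $c_k(t)$, which is the opening line of the Fourier
proof of the first.

Moments of an explicit smooth function of sample means can also be expanded
directly~\cite{cramer,oehlert,khan}. This gives sharper remainders under
stronger hypotheses, but to use it here one must first show that $\hbt$ is such
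a function. Moment convergence for solutions of general estimating equations is
treated in~\cite{negri}.

\begin{thebibliography}{99}

\bibitem{fogelmark}
Fogelmark, K., Lomholt, M.~A., Irb\"ack, A. \& Ambj\"ornsson, T.
Fitting a function to time-dependent ensemble averaged data.
arXiv:1805.03057 (2018).

\bibitem{gottlieb}
Gottlieb, S., Liu, W., Renken, R.~L., Sugar, R.~L. \& Toussaint, D.
Hadron masses with two quark flavors.
\emph{Physical Review D} \textbf{38}, 2245--2265 (1988).

\bibitem{bruno}
Bruno, M. \& Sommer, R.
On fits to correlated and auto-correlated data. arXiv:2209.14188 (2022).

\bibitem{hansen}
Hansen, L.~P.
Large sample properties of generalized method of moments estimators.
\emph{Econometrica} \textbf{50}, 1029--1054 (1982).

\bibitem{newey}
Newey, W.~K. \& McFadden, D.
Large sample estimation and hypothesis testing.
In \emph{Handbook of Econometrics}, vol.~4, 2111--2245 (Elsevier, 1994).

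\bibitem{vaart}
van der Vaart, A.~W.
\emph{Asymptotic Statistics}, ch.~5 (Cambridge University Press, 1998).

\bibitem{billingsley}
Billingsley, P.
\emph{Convergence of Probability Measures}, 2nd edn (Wiley, 1999).

\bibitem{cramer}
Cram\'er, H.
\emph{Mathematical Methods of Statistics} (Princeton University Press, 1946).

\bibitem{oehlert}
Oehlert, G.~W. A note on the delta method.
\emph{The American Statistician} \textbf{46}, 27--29 (1992).

\bibitem{negri}
Negri, I. \& Nishiyama, Y.
Moment convergence of $Z$-estimators and $Z$-process method for change point
problems. arXiv:1206.6961 (2012).

\bibitem{korovkin}
Korovkin, P.~P.
\emph{Linear Operators and Approximation Theory} (Hindustan Publishing, 1960).

\bibitem{feller}
Feller, W.
\emph{An Introduction to Probability Theory and Its Applications}, vol.~II,
2nd edn, ch.~XV (Wiley, 1971).

\bibitem{hall}
Hall, A.~R. \& Inoue, A.
The large sample behaviour of the generalized method of moments estimator in
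misspecified models.
\emph{Journal of Econometrics} \textbf{114}, 361--394 (2003).

\bibitem{khan}
Khan, R.~A.
Approximation for the expectation of a function of the sample mean.
\emph{Statistics} \textbf{38}(2) (2004). doi:10.1080/02331880310001655635.

\end{thebibliography}
\end{document}
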